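\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\medskip\noindent\textbf{Proof.}}{\hfill$\square$\medskip}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bv}{\mathbf v}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Indispensable cuts: a polynomial-time approximation of the optimal discretization of log-concave features}
\author{Claude}
\date{Autonomous unpublished manuscript}
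\maketitle

\begin{abstract}
We study the problem of choosing $s$ cut-points, among many continuous features, so that a linear model on the resulting one-hot encodings fits the labels well. This problem is NP-hard. Its total-variation relaxation, binarsity, has been analyzed under a restricted eigenvalue condition, with no control on the number of cut-points. We prove that the problem becomes tractable whenever the features are monotone transforms of a log-concave vector, with no condition on their covariance or on the spacing of the cut-points. For arbitrary labels, a polynomial-time procedure returns at most $s$ cut-points whose residual is optimal up to a factor polynomial in $s$ and in logarithms, and up to an additive term of order $n^{-1/2}$. In generalized linear models it attains the rate $1/n$, selects no more cut-points than the true model has, and surrounds each of them with a region that contains a true one. The corresponding task for raw features is NP-hard even under Gaussian designs.
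\end{abstract}

\section{Introduction}

A linear model on one-hot encoded features is a sum of step functions, and it is easy to read when it has few steps. Alaya, Bussy, Ga\"iffas and Guilloux~\cite{ABGG} introduced the binarsity penalization in order to select a minimal set of cut-points for all features at once. It is a weighted total-variation penalty, and serves as a convex substitute for a search over discretizations. They prove an oracle inequality with rate $1/n$ under a restricted eigenvalue condition on the binarized matrix.

Two questions remain. The oracle inequality says nothing about how many cut-points are selected, or where. Moreover, the restricted eigenvalue can be arbitrarily small, for instance when two features nearly coincide. Can a nearly optimal set of $s$ cut-points be found efficiently, however correlated the features are? We show that it can, for every log-concave design.

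\paragraph{A new selection rule.}
We do not read the cut-points off the support of a convex solution. Instead, we delete a ball of similar cuts and check whether the convex fit gets worse. If it does, we call the ball \emph{indispensable}. Such a ball must contain a true cut, so there are at most $s$ disjoint ones. Their centers define a smaller convex class, in which the test is more sensitive, and we repeat. The main work is to prove that the test misses nothing important: a jump across a hyperplane cannot be imitated cheaply by cuts that stay away from it.

\paragraph{Sparse regression with correlated features.}
Best subset selection is NP-hard~\cite{Nat}, and remains hard when both the sparsity and the error are relaxed~\cite{FKT}. Without a condition on the design, the Lasso can be limited to the rate $n^{-1/2}$~\cite{DHL}. Under complexity assumptions, efficient methods with sparse output cannot avoid a dependence on the restricted eigenvalue~\cite{ZWJ}, even for essentially Gaussian designs~\cite{GVV}. The fast rates in~\cite{ABGG,Binacox,TZ} for total-variation penalties in high-dimensional additive models rely on conditions of this kind. Kelner et al.~\cite{KKMR} handle some ill-conditioned designs by enlarging the dictionary until sparse predictors have small $\ell_1$-norm, and then refitting repeatedly. We use both ideas.

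\paragraph{Discretization and change-points.}
The classical optimal discretization problem asks for the smallest grid that separates two classes of points. In the plane it is NP-hard~\cite{CN}, has a $2$-approximation~\cite{CDKW} and is fixed-parameter tractable~\cite{KMMPS}; see also~\cite{KT}. We study the additive version, which is the one that binarsity relaxes. For one feature this is change-point regression, where minimal significant intervals are a known way to certify jumps~\cite{FMS,Fry}. Our selection rule carries that idea from intervals to balls of cuts. Testing whole groups of correlated variables by convex programming appears in~\cite{Mei}.

\paragraph{Main contribution.}
Theorem~\ref{thm:approx} gives an approximation algorithm for the best $s$-cut model. It respects the budget $s$ exactly and holds for arbitrary labels. Theorem~\ref{thm:glm} gives the fast rate and certified cut-points in generalized linear models. The only assumption on the features is log-concavity up to monotone transforms, the number of features enters the bounds through logarithms, and the running time is a polynomial whose degree does not depend on $s$. We know of no earlier guarantee of this kind. The bounds involve a large power of $s$, so these are results about tractability, and we make no claim about practical performance.

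\paragraph{Organization of the paper.}
Section~\ref{sec:method} defines the procedure and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:limits} shows that neither binarization nor the assumption on the design can be dropped. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

\paragraph*{Notations.}
The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. The law of the features is $P$ and their empirical law is $P_n$. The corresponding $L^2$ norms are $\norm{\cdot}$ and $\norm{\cdot}_n$, and $\langle\cdot,\cdot\rangle_n$ is the empirical inner product. A set $a$ has complement $\bar a$, and $\chi_a=\mathbf 1_a-\mathbf 1_{\bar a}$. For a probability $Q$ we use the pseudo-metric
\[
D_Q(a,b)=\min\{Q(a\sd b),\,Q(a\sd\bar b)\},
\]
and we write $D=D_P$ and $D_n=D_{P_n}$.

\section{The proposed method}
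\label{sec:method}

We observe independent copies $x_1,\dots,x_n$ of $X\in\R^p$, with real labels $y_1,\dots,y_n$.

\paragraph{Binarization.}
A \emph{cut} is a set $\{x:x_j>t\}$. We fix a family $\cA$ of $d$ candidate cuts, for instance the boundaries of the bins of all features. The set $o=\R^p$ plays the role of the intercept, and $\cA_0=\cA\cup\{o\}$. For $\beta\in\R^{\cA_0}$, let
\[
m_\beta=\sum_{a\in\cA_0}\beta_a\chi_a,\qquad J(\beta)=\{a\in\cA:\beta_a\ne0\}.
\]
These are exactly the linear functions of the one-hot encodings. The number $2\beta_a$ is the difference between the weights of two consecutive bins, so $\norm{\beta}_1$ measures total variation. Given $1\le s\le d$ and $V>0$, the models of interest are
\[
\Theta(s,V)=\{\beta:|J(\beta)|\le s,\ \norm{\beta}_1\le V\}.
\]
We fix a confidence level $\delta\in(0,1)$ and set
\begin{equation}
\label{eq:parameters}
\Lambda=\log\frac{4dn}{\delta},\qquad r_0=\frac{C_0\Lambda}{n},\qquad
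\lambda_0=\frac{C_0V\Lambda^2}{\sqrt n},\qquad \Pi=C_1s^{19}\Lambda^4,
\end{equation}
where $C_0$, and then $C_1$, are large absolute constants. Note that $V\sqrt{r_0}\le\lambda_0$.

\paragraph{Goodness-of-fit.}
We use the loss of a generalized linear model,
\[
R_n(\beta)=\frac1n\sum_{i=1}^n\big\{\Phi(m_\beta(x_i))-y_im_\beta(x_i)\big\},
\qquad 0<L\le\Phi''\le U\ \text{ on }[-V,V].
\]
Least squares corresponds to $\Phi(t)=t^2/2$ and $L=U=1$, and logistic regression to $\Phi(t)=\log(1+e^t)$.

\paragraph{A transport seminorm.}
Let $\cS$ be the family of $2d+2$ \emph{signed cuts}, namely the elements of $\cA_0$ and their complements. Write $e_a$ for the canonical basis of $\R^{\cA_0}$, and put $e_{\bar a}=-e_a$ and $\beta_{\bar a}=-\beta_a$. The weights
\[
\hat w(b,b')=2\sqrt{P_n(b\sd b')+r_0},\qquad b\ne b',
\]
define a metric on $\cS$, and $\norm{\chi_b-\chi_{b'}}_n\le\hat w(b,b')$. For $T\subset\cA$, define the seminorm
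\[
\norm{\beta}_T=\min\Big\{\sum_{b\ne b'}\mu_{bb'}\hat w(b,b'):\ \mu\ge0,\ \
\beta-\sum_{b\ne b'}\mu_{bb'}(e_b-e_{b'})\text{ is supported on }T\cup\{o\}\Big\}.
\]
It is the cost of transporting the jumps of $\beta$ to the cuts of $T$ or to the intercept. If every jump had to go directly to the intercept, it would be a weighted total variation of the type used in~\cite{ABGG}. Our convex classes are the polytopes
\[
\cF(T,B)=\{\beta:\norm{\beta}_1\le V,\ \norm{\beta}_T\le B\}.
\]

\paragraph{Indispensable balls.}
Let $\cB(a,u)=\{b\in\cA:D_n(a,b)\le u\}$. Such a ball may contain cuts of several features. Given a noise level $\lambda\ge\lambda_0$, a ball $\cB$ is \emph{indispensable for $(T,B)$} if
\begin{equation}
\label{eq:test}
\min_{\beta\in\cF(T,B),\ \beta=0\text{ on }\cB}R_n(\beta)-\min_{\beta\in\cF(T,B)}R_n(\beta)>10L\lambda B.
\end{equation}
The analysis allows each minimum to be computed with an error of $L\lambda B$. The procedure is Algorithm~\ref{alg}. It has $O(\log n)$ rounds, and each round solves $O(d^2)$ convex programs in $O(d^2)$ variables. It therefore runs in polynomial time.

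\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Selection of indispensable cuts}
\label{alg}
\KwIn{the data, the candidates $\cA$, and $s$, $V$, $\delta$, $\lambda\ge\lambda_0$}
$T\gets\varnothing$ and $B_*\gets\Pi\lambda$\;
$i_0\gets$ the smallest integer $i\ge0$ with $2^iB_*\ge2V\sqrt{1+r_0}$\;
\For{$B=2^{i_0}B_*,\dots,2B_*,B_*$}{
 \For{$a\in\cA$}{$\hat r(a)\gets$ the smallest $u\in\{D_n(a,b):b\in\cA\}$ such that $\cB(a,u)$ is indispensable for $(T,B)$, or $\infty$ if there is none\;}
 $T'\gets\varnothing$\;
 \For{$a$ with $\hat r(a)<\infty$, by increasing $\hat r(a)$}{add $a$ to $T'$ if $\cB(a,\hat r(a))$ is disjoint from $\cB(b,\hat r(b))$ for all $b\in T'$\;}
 $T\gets T'$\;
}
\textbf{Return:} $\hat T=T$, the balls $\cB(a,\hat r(a))$ for $a\in\hat T$, and a minimizer $\hat\beta$ of $R_n$ subject to $J(\beta)\subset\hat T$ and $\norm{\beta}_1\le V$
\end{algorithm}

\section{Theoretical guarantees}
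\label{sec:theory}

A law is log-concave if it has a log-concave density on some affine subspace.

\begin{assumption}
\label{ass}
We have $X=(\psi_1(Z_1),\dots,\psi_p(Z_p))$, where $Z$ has a log-concave law and the functions $\psi_j$ are monotone.
\end{assumption}

Neither the law of $Z$ nor the $\psi_j$ are known to the procedure. The assumption covers all Gaussian copulas, uniform laws on polytopes, and any number of linear combinations of independent uniform, exponential or Gaussian variables. The covariance of $Z$ may have any rank. The $\psi_j$ need not be continuous, so rounded and binary features are allowed.

\subsection{An approximation guarantee for arbitrary labels}

Let $\OPT=\min_{\beta\in\Theta(s,V)}\norm{y-m_\beta}_n$.

\begin{theorem}
\label{thm:approx}
Let Assumption~\ref{ass} hold. With probability at least $1-\delta$ over the features, the following holds for all $y\in\R^n$ simultaneously. From $O(\log n)$ runs of Algorithm~\ref{alg} with the least-squares loss, one obtains $\hat\beta\in\Theta(s,V)$ such that
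\begin{equation}
\label{eq:approx}
\norm{y-m_{\hat\beta}}_n\le Cs^{19}\Lambda^4\Big(\OPT+\frac{V\Lambda^2}{\sqrt n}\Big).
\end{equation}
Moreover, for any integer $N\ge1$, one obtains in time polynomial in $n,d,N$ a vector $\tilde\beta$ with $|J(\tilde\beta)|\le s+2N$ and
\begin{equation}
\label{eq:bicriteria}
\norm{y-m_{\tilde\beta}}_n^2\le\OPT^2+\frac{C\Pi^2}{N}\big(\OPT^2+\lambda_0^2\big).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof-approx}. The thresholded Lasso has a guarantee of the form~\eqref{eq:approx} with a factor that also grows with the inverse restricted eigenvalue, see~\cite{GVV}. Here no quantity depends on the design. Inequality~\eqref{eq:bicriteria} moves the polynomial factor from the error to the number of cuts. The usual sparsification of an $\ell_1$-constrained fit gives the remainder $V^2/N$, which does not shrink with $\OPT$.

\subsection{Fast rates and certified cut-points}

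\begin{theorem}
\label{thm:glm}
Let Assumption~\ref{ass} hold and let the $(x_i,y_i)$ be independent copies of $(X,Y)$. Suppose that $Y=\Phi'(m_{\beta^*}(X))+\zeta$, where $\beta^*\in\Theta(s,V)$ and $\E[e^{t\zeta}\mid X]\le e^{\sigma^2t^2/2}$ for all $t\in\R$. Put $J^*=J(\beta^*)$. Run Algorithm~\ref{alg} with $\lambda=\lambda_0+C_2\sigma L^{-1}\sqrt{s\Lambda/n}$, where $C_2$ is a large absolute constant, so that
\[
B_*^2\le Cs^{39}\Lambda^{12}\,\frac{\sigma^2/L^2+V^2}{n}.
\]
Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] The returned balls are disjoint and each contains an element of $J^*$. In particular $|\hat T|\le|J^*|$.
\item[(ii)] Both $\norm{m_{\hat\beta}-m_{\beta^*}}_n^2$ and $\norm{m_{\hat\beta}-m_{\beta^*}}^2$ are at most $C(U/L)B_*^2$.
\item[(iii)] Let $a\in J^*$ and $R_a=(B_*/\beta_a^*)^2$. If $D(a,b)\ge R_a$ for all other $b\in J^*\cup\{o\}$, then some $\hat a\in\hat T$ satisfies $D(a,\hat a)\le21R_a$.
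\item[(iv)] If $D(a,b)>21R_a$ for all $a\in J^*$ and $b\in\cA_0\setminus\{a\}$, then $\hat T=J^*$ and
\[
\norm{m_{\hat\beta}-m_{\beta^*}}_n^2\le\frac{C\sigma^2(s+\log(1/\delta))}{L^2n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-glm}. Parts (i) and (ii) need no lower bound on the jumps, on the distances between cuts, or on the mass of the bins. The input $s$ is only an upper bound, whereas (i) involves the true number of cuts.

The dependence of (iii) on $n$ and on the jump is optimal up to logarithms. With Gaussian noise, moving a jump from $a$ to $b$ changes the law of the sample by a Kullback-Leibler divergence of $2n(\beta_a^*)^2D(a,b)/\sigma^2$. In (iv), the large power of $s$ affects only the required sample size, and the error is that of an oracle who knows the cut-points.

\section{Computational limits}
\label{sec:limits}

Theorem~\ref{thm:glm} learns a sum of $s$ cuts to any accuracy $\varepsilon$, using at most $s$ cuts, in time polynomial in $d$, $s$ and $1/\varepsilon$. The reduction of Natarajan~\cite{Nat} shows that this fails in two neighboring settings.

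\begin{proposition}
\label{prop:hard}
Consider either of the following noiseless models:
\begin{enumerate}
\item[(a)] $X$ is Gaussian and $Y$ is a sum of $s$ raw features;
\item[(b)] $X$ takes at most $3s+1$ values in $\{0,1\}^p$ and $Y$ is a sum of $s$ indicators of cuts.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm that draws samples and runs in time polynomial in $p,s,1/\varepsilon$ returns, with probability at least $1/2$, a predictor that uses at most $s$ features and has mean squared error at most $\varepsilon$.
\end{proposition}

By (a), there are Gaussian designs on which selecting raw features is hard, although selecting cut-points is easy. By (b), Assumption~\ref{ass} cannot be relaxed to mixtures of $3s+1$ log-concave laws.

\section{Conclusion}
\label{sec:conclusion}

For log-concave features, the best discretization with a given number of cut-points can be approximated in polynomial time. The fast rate and the interpretable cut-points that motivated binarsity are then attainable without a restricted eigenvalue condition. Our results concern Algorithm~\ref{alg}, not the binarsity estimator itself. We have not optimized the power of $s$. Its best value remains open, as does the extension to interactions between cuts.

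\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:frames} to~\ref{sec:certificate} are geometric. They build a function that measures the total jump of a small cluster of cuts and is almost blind to distant cuts. It plays the same role as a dual certificate in super-resolution~\cite{CF}. Sections~\ref{sec:rigidity} and~\ref{sec:analysis} use it to analyze the algorithm.

We work on the affine hull of the support of $Z$ and append three independent Gaussian coordinates. Thus $P$ now denotes a log-concave probability with a density, in dimension at least three. Up to a null set, each signed cut is a \emph{halfspace} $\{\ell>0\}$, where $\ell$ is a nonzero, possibly constant, affine function.

\subsection{Local coordinates at a cut}
\label{sec:frames}

Log-concavity is preserved by affine maps and by conditioning on convex sets. A law is isotropic if it is centered with identity covariance. We use the following bounds, see~\cite[Theorem~5.14]{LV} and~\cite{KLT}. If $f$ is an isotropic log-concave density on $\R^k$, then
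\begin{align}
&f(u)\ge e^{-Ck}\sup f\quad\text{for }|u|\le1/9,\label{eq:L1}\\
&c\,\mathbf 1_{|u|\le1/9}\le f(u)\le Ce^{-c|u|}\quad\text{for all }u,\text{ if }k\le3.\label{eq:L2}
\end{align}
If $\ell$ is affine on $\R^k$, with $k\le2$, and $|\ell|$ is the Euclidean norm of its $k+1$ coefficients, then
\begin{equation}
\label{eq:strip}
\int(1+|u|)e^{-c|u|}\,\mathbf 1_{|\ell(u)|\le t}\,du\le Ct/|\ell|.
\end{equation}
To see this, rotate so that $\ell=\ell_0+\ell_1u_1$. The strip has width $2t/|\ell_1|$, which suffices if $|\ell_1|\ge|\ell_0|$. Otherwise we may assume $t\le|\ell_0|/2$, and the strip is then empty or at distance at least $|\ell_0|/(2|\ell_1|)$ from the origin. In particular, for any log-concave $Q$ and affine $\ell$ with $\norm{\ell}_Q:=\norm{\ell}_{L^2(Q)}>0$,
\begin{equation}
\label{eq:smallball}
Q(|\ell|\le t)\le Ct/\norm{\ell}_Q,\qquad Q(|\ell|>t\norm{\ell}_Q)\le Ce^{-ct}.
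\end{equation}

Let $a=\{z>0\}$ be a halfspace with $0<P(a)<1$. There is a set $H$, equal to $\{z>-t\}$ or $\{z<t\}$ with $t>0$, or to the whole space, such that $\E[z\mid H]=0$. Indeed, if $\E z<0$, the continuous map $t\mapsto\E[z\mathbf 1_{z>-t}]$ changes sign, and the case $\E z>0$ is symmetric. Put $Q=P(\cdot\mid H)$ and $\pi=P(H)$, and scale $z$ so that $\norm{z}_Q=1$. We call $(Q,\pi,z)$ the \emph{frame of $P$ at $a$}. The set $H$ contains $a$ or $\bar a$, so $\pi\ge\min\{P(a),P(\bar a)\}$. By~\eqref{eq:L2}, it also contains $\{|z|\le1/10\}$, and $Q(a)\ge c$.

Let $\cR$ be the space of affine functions orthogonal to $z$ in $L^2(Q)$; it contains the constants. Every affine function is of the form $\alpha z+v$ with $v\in\cR$. For $\tau\in\cR$, put $a_\tau=\{z>\tau\}$.

\begin{lemma}
\label{lem:frame}
There is an absolute constant $c_1>0$ such that the following holds, where $\tau,\tau'\in\cR$ have norm at most $c_1$ and $v\in\cR$.
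\begin{enumerate}
\item[(i)] $c\pi\norm{\tau-\tau'}_Q\le\pi Q(a_\tau\sd a_{\tau'})\le P(a_\tau\sd a_{\tau'})\le C\pi\norm{\tau-\tau'}_Q$.
\item[(ii)] Any halfspace $b$ with $Q(a\sd b)\le c$ equals $a_\tau$ for such a $\tau$.
\item[(iii)] If $b=\{\alpha z+v>0\}$ and $D_P(a,b)\ge\pi\rho$ with $0<\rho\le1$, then $\norm{v}_Q\ge c\rho|\alpha|$ and $D_Q(a,b)\ge c\rho$.
\item[(iv)] If $v\ne0$ and $|\alpha|\norm{\tau}_Q\le\norm{v}_Q/2$, then for all $h>0$,
\[
P\big((a\sd a_\tau)\cap\{|\alpha z+v|\le h\}\big)\le C\pi h\norm{\tau}_Q/\norm{v}_Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim involves at most two elements of $\cR$. They are affine functions of some $u=(u_1,u_2)$ such that $(z,u)$ is isotropic under $Q$. Let $f$ be the density of $(z,u)$ under $P$. On $H$ it is $\pi$ times the density under $Q$. By~\eqref{eq:L2}, $f\ge c\pi$ on the ball of radius $1/10$, and $f(z,u)\le C\pi e^{-c|u|}$ for $|z|\le1/10$.

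Fix an absolute $C'\ge1$ such that $f(z,u)\le f(0)/e$ when $|z|\le1/10$ and $|u|=C'$. Log-concavity along rays gives $f(z,u)\le f(0)e^{-|u|/C'}$ when $|u|\ge C'$ and $|z|\le|u|/(10C')$. With $c_1=1/(40C')$ we obtain
\begin{equation}
\label{eq:cone}
f(z,u)\le C\pi e^{-c|u|}\quad\text{whenever }|z|\le c_1(1+|u|).
\end{equation}

(i) The set $a_\tau\sd a_{\tau'}$ lies between the graphs of $\tau$ and $\tau'$, in the region of~\eqref{eq:cone}. Integration gives the upper bound. Its part with $|u|\le1/20$ lies in the ball of radius $1/10$ and has volume at least $c\norm{\tau-\tau'}_Q$, which gives the lower bound.

(ii) Write $b=\{\alpha z+v>0\}$ with $\alpha^2+\norm{v}_Q^2=1$. The volume of $a\sd b$ within the ball of radius $1/10$ is a continuous function of $(\alpha,v)$ on the unit sphere of $\R^4$, and it vanishes only at $(1,0)$. It is therefore bounded below outside the neighborhood $\{\norm{v}_Q<c_1\alpha\}$.

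(iii) If $\norm{v}_Q\le c_1|\alpha|$, then $b$ or $\bar b$ is $a_\tau$ with $\tau=-v/\alpha$, and (i) gives $\rho\le C\norm{\tau}_Q$. Otherwise the first claim is immediate. If $D_Q(a,b)\le c$, then (ii) and (i) give $D_P(a,b)\le C\pi D_Q(a,b)$. Otherwise the second claim is immediate.

(iv) Parametrize $a\sd a_\tau$ by $z=t\tau(u)$, $t\in[0,1]$. By~\eqref{eq:cone}, the probability is at most
\[
C\pi\int_0^1\!\!\int|\tau(u)|e^{-c|u|}\,\mathbf 1_{|\alpha t\tau(u)+v(u)|\le h}\,du\,dt.
\]
Since $\norm{\alpha t\tau+v}_Q\ge\norm{v}_Q/2$, the claim follows from~\eqref{eq:strip}.
\end{proof}

\subsection{Thin slabs}

We keep the frame $(Q,\pi,z)$ at $a$. The first lemma says that in a thin slab around the cut, $z$ is almost independent of any few elements of $\cR$. Let $\mathsf U_h$ be the uniform law on $[-h,h]$.

\begin{lemma}
\label{lem:product}
There is an absolute $c_0>0$ such that the following holds. Let $\Omega$ be convex with $Q(\Omega)\ge1-c_0$, let $\bv\in\cR^k$, and let $0<h\le c/k$. Then $\Omega_h=\Omega\cap\{|z|\le h\}$ satisfies $Q(\Omega_h)\ge ch$. Moreover, there is a probability $\nu$ such that the law of $(z,\bv)$ under $Q(\cdot\mid\Omega_h)$ is at least $(1-Ckh)\,\mathsf U_h\otimes\nu$, as a measure.
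\end{lemma}

\begin{proof}
After an affine change of $\bv$, we may assume that $(z,\bv)$ is isotropic under $Q$. Let $f$ be its density under $Q'=Q(\cdot\mid\Omega)$. A unit linear form $\ell$ in $(z,\bv)$ has a bounded fourth moment by~\eqref{eq:smallball}, so $\E_Q[(|\ell|+\ell^2)\mathbf 1_{\bar\Omega}]\le C\sqrt{c_0}$. For small $c_0$, the mean of $f$ thus has norm at most $1/100$, and its covariance lies between $I/2$ and $2I$.

By~\eqref{eq:L1}, $f(t,0)\ge e^{-Ck}\sup f$ for $|t|\le1/20$. Put $\theta=20h$. For $|t|\le h$, log-concavity gives
\[
f(t,\bv)\ge f\Big(0,\frac{\bv}{1-\theta}\Big)^{1-\theta}f\Big(\frac t\theta,0\Big)^\theta
\ge e^{-Ck\theta}f\Big(0,\frac{\bv}{1-\theta}\Big).
\]
The right-hand side does not depend on $t$. Its integral over the slab is $2he^{-Ck\theta}(1-\theta)^kf_z(0)$, where $f_z$ is the density of $z$ under $Q'$. By~\eqref{eq:L2}, the concave function $\log f_z$ is bounded by $C$ in absolute value on $[-1/20,1/20]$, so it is $C$-Lipschitz on $[-1/40,1/40]$. Hence $Q'(|z|\le h)=2hf_z(0)(1+O(h))$, and both claims follow.
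\end{proof}

The second lemma says that distant cuts cross the slab transversally. This fails for a halfspace that cuts off a small corner of the support inside the slab, so we first remove such corners. What remains is convex, and Lemma~\ref{lem:product} applies to it.

\begin{lemma}
\label{lem:transversal}
There is a convex set $\Omega$ with $Q(\Omega)\ge1-c_0$ such that, for all $h>0$, $0<\rho\le1$ and $b,b'\in\cS$ with $D_Q(a,b)\ge\rho$ and $D_Q(a,b')\ge\rho$,
\[
Q\big((b\sd b')\cap\Omega_h\big)\le C\Lambda\,\frac h\rho\,Q(b\sd b').
\]
\end{lemma}

\begin{proof}
Call $b\in\cS$ \emph{confined} if $\E_Q[z^2\mathbf 1_b]\le\kappa^2Q(b)$, and let $\Omega$ be the intersection of the complements of the confined halfspaces. Applying~\eqref{eq:smallball} to $Q$ and to the log-concave laws $Q(\cdot\mid b)$ gives
\[
Q(\bar\Omega)\le Q(|z|\le t)+\sum_{b\text{ confined}}Q(b\cap\{|z|>t\})\le Ct+Cde^{-ct/\kappa}.
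\]
This is at most $c_0$ if we take for $t$ a small constant, and then $\kappa=c/\Lambda$ with $c$ small. For every $b\in\cS$,
\begin{equation}
\label{eq:onecut}
Q(b\cap\Omega_h)\le C\Lambda hQ(b).
\end{equation}
Indeed, the left-hand side is zero if $b$ is confined, and otherwise we apply~\eqref{eq:smallball} to $Q(\cdot\mid b)$.

Let $q=Q(b\sd b')$ and let $c_2$ be a small absolute constant. Passing to complements if necessary, assume $Q(b)+Q(b')\le1$. If $q\ge c_2\rho$, the claim follows from $Q(|z|\le h)\le Ch$. If $q\ge c_2\max\{Q(b),Q(b')\}$, it follows from~\eqref{eq:onecut}. It is trivial if both halfspaces are confined. By symmetry, we may therefore assume that
\[
b\text{ is not confined},\qquad Q(b)\le0.6,\qquad q\le2c_2\min\{\rho,Q(b)\}.
\]
Let $(Q_b,\pi_b,z_b)$ be the frame of $Q$ at $b$, so that $\pi_b\ge2Q(b)/3$. We claim that $\norm{z}_{Q_b}\ge c/\Lambda$. If the conditioning set contains $b$, then $\norm{z}_{Q_b}^2\ge Q_b(b)\kappa^2\ge c\kappa^2$. Otherwise it contains $\bar b$, so $\pi_b\ge0.4$, and~\eqref{eq:smallball} under $Q$ gives $\norm{z}_{Q_b}\ge c$.

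Write $z=\alpha z_b+v$ in this second frame, and put $\rho'=\min\{1,\rho/\pi_b\}\ge\rho$. Parts (i) to (iii) of Lemma~\ref{lem:frame}, applied to $Q$ at $b$, give
\[
b'=\{z_b>\tau\},\qquad\norm{\tau}_{Q_b}\le Cq/\pi_b\le Cc_2\rho',\qquad\norm{v}_{Q_b}\ge c\rho'|\alpha|.
\]
Hence $\norm{v}_{Q_b}\ge c\rho\norm{z}_{Q_b}\ge c\rho/\Lambda$, and for small $c_2$ the condition of part (iv) holds. That part bounds $Q((b\sd b')\cap\{|z|\le h\})$ by $Chq\Lambda/\rho$.
\end{proof}

\subsection{A certificate for a cluster of cuts}
\label{sec:certificate}

Let $c_3$ be a small absolute constant. Given $a\in\cS$, $0<R\le D(a,o)$ and $0<\eta\le c_3/s$, put
\begin{equation}
\label{eq:r}
r=\frac{c_3\eta R}{s\Lambda},\qquad F=\{b\in\cS:D(a,b)\ge R\}.
\end{equation}

\begin{lemma}
\label{lem:certificate}
Let $K,W\subset\cS$ with $a\in K$, $|K|\le s$ and $|W|\le2s$. Suppose that $P(a\sd b)\le sr$ for all $b\in K$, and that $D(b,b')\ge r$ for all $b\in K$ and $b'\in W$. Then there is $g\in L^2(P)$ such that $\Gamma(b)=\E[g\chi_b]$ satisfies:
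\begin{enumerate}
\item[(a)] $\Gamma=1$ on $K$ and $\Gamma=0$ on $W\cup\{o\}$;
\item[(b)] $\E g^2\le Cs^4\Lambda/(\eta R)$;
\item[(c)] $|\Gamma(b)|\le Cs^4\Lambda\eta$ and $|\Gamma(b)-\Gamma(b')|\le Cs^3\Lambda^2P(b\sd b')/R$ for all $b,b'\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the frame of $P$ at $a$ and the set $\Omega$ of Lemma~\ref{lem:transversal}. Put $\rho=R/\pi\le1$, $h=\eta\rho$ and $Q_h=Q(\cdot\mid\Omega_h)=P(\cdot\mid\Omega_h)$. If $(z,u)$ is isotropic in $\R^2$ under $Q$, then $u$ has density at most $Ce^{-c|u|}$ under $Q_h$, by~\eqref{eq:L2} and $Q(\Omega_h)\ge ch$. Thus, for nonzero $v\in\cR$,
\begin{equation}
\label{eq:slabtails}
Q_h(|v|\le t)\le Ct/\norm{v}_Q,\qquad Q_h(|v|>t\norm{v}_Q)\le Ce^{-ct}.
\end{equation}

\emph{Crossing points.} Write each $b\in\cS$ as $\{\alpha_bz+v_b>0\}$, and put $\tau_b=-v_b/\alpha_b$ when $\alpha_b\ne0$. By Lemma~\ref{lem:frame}, every $b\in K$ equals $a_{\tau_b}$, with $\norm{\tau_b}_Q\le Csr/\pi=Cc_3h/\Lambda$. Let $W'=\{b'\in W:\alpha_{b'}\ne0\}$. For $b\in K$ and $b'\in W'$ we have $\norm{\tau_b-\tau_{b'}}_Q\ge cr/\pi$. This follows from Lemma~\ref{lem:frame}(i) if $\norm{\tau_{b'}}_Q\le c_1$, and from the triangle inequality otherwise.

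Let $\bv=(v_b)_{b\in K\cup W}$, and let $\cG$ be the set of values of $\bv$ for which
\[
|\tau_b|\le h/2\quad\text{and}\quad|\tau_b-\tau_{b'}|\ge\omega\qquad\text{for all }b\in K,\ b'\in W',
\]
where $\omega=cr/(\pi s^2)\le h/2$. If $c_3$ and the constant in $\omega$ are small, then~\eqref{eq:slabtails} and a union bound give $Q_h(\bv\notin\cG)\le1/4$. By Lemma~\ref{lem:product}, some product $\mathsf U_h\otimes\nu$ has a density $\phi\le2$ with respect to the law of $(z,\bv)$ under $Q_h$. In particular $\nu(\cG)\ge1/2$.

\emph{Construction.} Define
\[
\Psi(t,\bv)=\mathbf 1_{\cG}(\bv)\Big(1-\frac{\min_{b\in K}|t-\tau_b|}{\omega}\Big)_+,\qquad
G=-\frac{h\,\phi\,\partial_t\Psi}{\nu(\cG)},\qquad
g=\frac{G(z,\bv)\mathbf 1_{\Omega_h}}{P(\Omega_h)}.
\]
Then $\Gamma(b)=\E_{Q_h}[G\chi_b]$. Since $\Psi$ vanishes for $|t|\ge h$, we have
\[
\int_{-h}^h\partial_t\Psi\,dt=0\qquad\text{and}\qquad\int_{-h}^h\partial_t\Psi\,\sgn(t-\tau)\,dt=-2\Psi(\tau,\bv)\quad\text{for all }\tau\in\R.
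\]
The first identity gives
\begin{equation}
\label{eq:centered}
\E_{Q_h}[G\,\xi(\bv)]=0\quad\text{for every bounded measurable }\xi,
\end{equation}
so $\Gamma$ vanishes at $o$ and on $W\setminus W'$. The second gives $\Gamma(b)=\sgn(\alpha_b)\int\Psi(\tau_b,\bv)\,d\nu/\nu(\cG)$ for $b\in K\cup W'$. This equals $1$ on $K$ and $0$ on $W'$, which proves (a).

Next, $|G|\le A:=4h/\omega\le Cs^3\Lambda$. Also $\E_{Q_h}|G|\le s$, because $\int|\partial_t\Psi|\,dt\le2s$. Since $P(\Omega_h)\ge c\pi h=c\eta R$, we get $\E g^2\le CsA/(\eta R)$, which is (b).

\emph{Distant cuts.} Let $b\in F$. By Lemma~\ref{lem:frame}(iii), $\norm{v_b}_Q\ge c\rho|\alpha_b|$ and $D_Q(a,b)\ge c\rho$. On the slab, $\chi_b=\sgn(v_b)$ unless $|v_b|\le|\alpha_b|h$. By~\eqref{eq:slabtails}, this exception has $Q_h$-probability at most $C\eta$.

By Lemma~\ref{lem:product}, the law of $(z,\bv,v_b)$ under $Q_h$ is within $Csh$ in total variation of some product $\mathsf U_h\otimes\nu'$. Put $\bar G(\bv)=\int G(t,\bv)\,\mathsf U_h(dt)$. Using this approximation twice, and then~\eqref{eq:centered}, we get
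\[
\big|\E_{Q_h}[G\sgn(v_b)]\big|\le\int|\bar G|\,d\nu'+CAsh\le\E_{Q_h}[G\sgn\bar G(\bv)]+CAsh=CAsh.
\]
Since $h\le\eta$, it follows that $|\Gamma(b)|\le CAs\eta$. Finally, for $b,b'\in F$, Lemma~\ref{lem:transversal} gives
\[
|\Gamma(b)-\Gamma(b')|\le2AQ_h(b\sd b')\le CA\Lambda\,\frac{Q(b\sd b')}{\rho}\le CA\Lambda\,\frac{P(b\sd b')}{R},
\]
which completes the proof of (c).
\end{proof}

\subsection{A jump cannot be imitated from a distance}
\label{sec:rigidity}

Let $\cE$ be the event that, for all $b,b'\in\cS$ and all $\beta\in\R^{\cA_0}$,
\begin{gather}
P(b\sd b')\le2P_n(b\sd b')+r_0,\qquad P_n(b\sd b')\le2P(b\sd b')+r_0,\label{eq:E1}\\
\norm{m_\beta}^2\le2\norm{m_\beta}_n^2+C_0\Lambda^4\norm{\beta}_1^2/n.\label{eq:E2}
\end{gather}
It depends only on the features, and it has probability at least $1-\delta/2$ for large $C_0$. Indeed, \eqref{eq:E1} follows from Bernstein's inequality and a union bound.

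For~\eqref{eq:E2} we use~\cite[Theorem~1]{SST}. Consider a loss with values in $[0,1]$ and second derivative bounded by $2$, and a class with worst-case Rademacher complexity $\mathfrak R_n$. That theorem implies that, with probability $1-\delta'$, the risk of every member of the class is at most twice its empirical risk plus $C(\mathfrak R_n^2\log^3(2n)+\log(1/\delta')/n)$. We apply it to the loss $t^2$ on $[-1,1]$ and to $\{m_\beta:\norm{\beta}_1\le1\}$, for which $\mathfrak R_n^2\le2\log(2d+2)/n$, and conclude by homogeneity.

On $\cE$, the inequalities~\eqref{eq:E1} also relate $D$ and $D_n$, and
\begin{equation}
\label{eq:weights}
\sqrt{P(b\sd b')}\le\hat w(b,b')\le3\sqrt{P(b\sd b')+r_0}.
\end{equation}

Fix $\beta^*\in\Theta(s,V)$, put $J^*=J(\beta^*)$, and fix $0<\eta\le c_3/s$. Let $0<R\le D(a,o)$ and let $r$ be as in~\eqref{eq:r}. A set $K\ni a$ of signed versions of distinct elements of $J^*$ is a \emph{cluster with center $a$ and scale $R$} if
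\begin{itemize}
\item $P(a\sd b)\le sr$ for all $b\in K$, and
\item the other elements of $J^*$ are at $D$-distance at least $r$ from $K$.
\end{itemize}
Its \emph{mass} is $M(K)=\sum_{b\in K}\beta_b^*$.

\begin{lemma}
\label{lem:rigidity}
Suppose that $\cE$ holds, and let $K$ be a cluster with center $a$ and scale $R$. Let $T\subset\cA$ with $|T|\le s$, and let $\beta$ vanish on $\{b\in\cA:D(a,b)<2R\}$. Then
\[
|M(K)|\sqrt R\le Cs^2(\Lambda/\eta)^{1/2}\norm{m_\beta-m_{\beta^*}}+Cs^{7/2}\Lambda^{3/2}\eta^{1/2}\norm{\beta}_T.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:certificate} with $W$ made of $T\cap F$ and of the elements of $J^*$ outside the cluster. This is allowed because $R-sr\ge r$. By (a), $\E[gm_{\beta^*}]=M(K)$, so
\[
|M(K)|\le(\E g^2)^{1/2}\norm{m_\beta-m_{\beta^*}}+\Big|\sum_{b\in\cA_0}\beta_b\Gamma(b)\Big|.
\]
The first term is bounded by (b). For the second, let $\Xi=Cs^{7/2}\Lambda^{3/2}(\eta/R)^{1/2}$. Taking the geometric mean of the bounds in (c) and using~\eqref{eq:weights}, we see that $\Gamma$ is $\Xi$-Lipschitz on $F$ for the metric $\hat w$.

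Define $\tilde\Gamma=\Gamma$ on $F_2=\{b\in\cS:D(a,b)\ge2R\}$, and $\tilde\Gamma=0$ on the signed versions of $T\cup\{o\}$. By (a), this is consistent, and $\tilde\Gamma=\Gamma$ on the part of its domain that lies in $F$. If $b\in F_2$ and $b'$ is a point of the domain outside $F$, then $\hat w(b,b')\ge\sqrt R$, while
\[
|\tilde\Gamma(b)-\tilde\Gamma(b')|=|\Gamma(b)|\le Cs^4\Lambda\eta\le\Xi\sqrt R.
\]
Hence $\tilde\Gamma$ is $\Xi$-Lipschitz on its domain. Extend it to $\cS$ with the same constant by McShane's theorem, and replace the extension by $(\tilde\Gamma(b)-\tilde\Gamma(\bar b))/2$. This preserves the constant and the original values. Since $\beta$ is supported on $F_2\cup\{o\}$, the definition of $\norm{\cdot}_T$ gives
\[
\Big|\sum_b\beta_b\Gamma(b)\Big|=\Big|\sum_b\beta_b\tilde\Gamma(b)\Big|\le\Xi\norm{\beta}_T,
\]
and the lemma follows.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}
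\label{sec:analysis}

Both theorems follow from a deterministic statement.

\begin{proposition}
\label{prop:main}
Suppose that $\cE$ holds. Let $\beta^*\in\Theta(s,V)$ and $\zeta_i=y_i-\Phi'(m_{\beta^*}(x_i))$. Let $\lambda\ge\lambda_0$ satisfy
\begin{equation}
\label{eq:noise}
|\langle\zeta,m_\gamma\rangle_n|\le L\lambda\norm{m_\gamma}_n\quad\text{for all $\gamma$ with at most $s+1$ nonzero entries.}
\end{equation}
Then conclusions (i) to (iii) of Theorem~\ref{thm:glm} hold with $B_*=\Pi\lambda$, and $\beta^*\in\cF(\hat T,B_*)$.
\end{proposition}

\begin{proof}
We show by induction that each round starts with
\begin{equation}
\label{eq:invariant}
|T|\le s\qquad\text{and}\qquad\beta^*\in\cF(T,B).
\end{equation}
This holds in the first round, since $\norm{\beta^*}_\varnothing\le2V\sqrt{1+r_0}$. Consider a round in which~\eqref{eq:invariant} holds.

\emph{Step 1: a lower bound on the loss.} Let $\beta\in\cF(T,B)$ and $t=\norm{m_\beta-m_{\beta^*}}_n$. Since $\norm{\beta-\beta^*}_T\le2B$, we can write
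\[
m_\beta-m_{\beta^*}=m_\gamma+\sum\mu_{bb'}(\chi_b-\chi_{b'}),\qquad J(\gamma)\subset T,\qquad\sum\mu_{bb'}\norm{\chi_b-\chi_{b'}}_n\le2B.
\]
Then $\norm{m_\gamma}_n\le t+2B$, and~\eqref{eq:noise} gives $|\langle\zeta,m_\beta-m_{\beta^*}\rangle_n|\le L\lambda(t+4B)$. Both functions take values in $[-V,V]$ and $\lambda\le B$, so
\begin{equation}
\label{eq:basic}
R_n(\beta)-R_n(\beta^*)\ge\frac L2t^2-L\lambda(t+4B)\ge L\Big(\frac{t^2}4-5\lambda B\Big).
\end{equation}

\emph{Step 2: indispensable balls contain true cuts.} If a ball misses $J^*$, then $\beta^*$ is feasible for the first minimum in~\eqref{eq:test}. By~\eqref{eq:basic}, the difference of the minima is at most $5L\lambda B$, or $7L\lambda B$ with numerical errors. The ball is therefore not indispensable. The selected balls are disjoint, so $|T'|\le|J^*|$. In the last round, this proves (i).

\emph{Step 3: heavy clusters are found.} Take $\eta=c_4^2s^{-11}\Lambda^{-3}$ with $c_4$ small. Let $K$ be a cluster with center $a$ and scale $R$, and put $\hat r(\bar a)=\hat r(a)$.

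Suppose first that $\hat r(a)>4R+r_0$. Then $\cB(a,4R+r_0)$ was not declared indispensable. Hence some $\beta\in\cF(T,B)$ vanishes on it and satisfies $R_n(\beta)\le R_n(\beta^*)+12L\lambda B$. By~\eqref{eq:basic} and~\eqref{eq:E2},
\[
\norm{m_\beta-m_{\beta^*}}^2\le C\lambda B\le CB^2/\Pi.
\]
By~\eqref{eq:E1}, $\beta$ vanishes on all cuts $b\in\cA$ with $D(a,b)<2R$. Lemma~\ref{lem:rigidity} gives
\[
|M(K)|\sqrt R\le C\big(c_4^{-1}s^{15/2}\Lambda^2\Pi^{-1/2}+c_4s^{-2}\big)B=\epsilon_0\frac{B}{s^2},
\qquad\epsilon_0=C\big(c_4^{-1}C_1^{-1/2}+c_4\big).
\]
Choosing $c_4$ and then $C_1$, we can make the absolute constant $\epsilon_0<1$ as small as we wish.

Suppose instead that $\hat r(a)\le4R+r_0$. Then $\cB(a,\hat r(a))$ meets a selected ball of radius at most $\hat r(a)$, so $D_n(a,T')\le8R+2r_0$. With~\eqref{eq:E1}, we have shown that every cluster satisfies
\begin{equation}
\label{eq:alternative}
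|M(K)|\sqrt R\le\epsilon_0B/s^2\qquad\text{or}\qquad D(a,T')\le16R+5r_0.
\end{equation}

\emph{Step 4: the transport cost is halved.} Consider the complete graph on $J^*$ and one extra vertex, the root. The edge $\{a,b\}$ has length $D(a,b)$, and the edge from $a$ to the root has length $D(a,T'\cup\{o\})$. Take a minimum spanning tree. We use the fact that any edge of the complete graph is at least as long as each edge on the tree path between its endpoints.

For $a\in J^*$, let $J_a$ be the subtree rooted at $a$, and let $d_a$ be the length of the edge to its parent $a^+$. If the parent is the root, $a^+$ denotes a nearest element of $T'\cup\{o\}$. Going down the tree, replace cuts by their complements where needed, so that $P(a\sd a^+)=d_a$. With $M_a=\sum_{b\in J_a}\beta_b^*$, we have
\begin{equation}
\label{eq:tree}
\beta^*=\gamma+\sum_{a\in J^*}M_a(e_a-e_{a^+}),\qquad J(\gamma)\subset T',\qquad\norm{\gamma}_1\le V.
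\end{equation}
By~\eqref{eq:weights}, the term indexed by $a$ costs at most $3|M_a|\sqrt{d_a+r_0}$. If $d_a\le10r_0$, this is at most $CV\sqrt{r_0}\le C\lambda$.

If $d_a>10r_0$, put $R=d_a/32$ and define $r$ by~\eqref{eq:r}. Every element of $J_a$ is at distance at least $d_a$ from $T'\cup\{o\}$ and from $J^*\setminus J_a$. Delete from the subtree all edges longer than $r$. By the property of spanning trees recalled above, each of the at most $s$ components is a cluster of scale $R$, with any of its elements as center. Since $16R+5r_0<d_a$, the second case of~\eqref{eq:alternative} is impossible for these clusters. Summing their masses gives $|M_a|\sqrt R\le\epsilon_0B/s$, so the term indexed by $a$ costs at most $C\epsilon_0B/s$.

The total cost in~\eqref{eq:tree} is thus at most $C\epsilon_0B+Cs\lambda\le B/2$. Therefore
\begin{equation}
\label{eq:halved}
\norm{\beta^*}_{T'}\le B/2\qquad\text{and}\qquad\norm{m_\gamma-m_{\beta^*}}_n\le B/2.
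\end{equation}
This completes the induction and shows that $\beta^*\in\cF(\hat T,B_*)$.

\emph{Step 5: the output.} Let $\gamma$ be given by~\eqref{eq:tree} in the last round, and let $t=\norm{m_{\hat\beta}-m_{\beta^*}}_n$. We have $R_n(\hat\beta)\le R_n(\gamma)$. Expanding both sides around $\beta^*$ and using~\eqref{eq:noise} and~\eqref{eq:halved}, we get
\[
\frac L2t^2\le\frac U2B_*^2+\langle\zeta,m_{\hat\beta}-m_\gamma\rangle_n\le\frac U2B_*^2+L\lambda(t+B_*).
\]
Hence $t^2\le C(U/L)B_*^2$, and~\eqref{eq:E2} completes the proof of (ii).

Under the condition of (iii), $\{a\}$ is a cluster of scale $R_a$, and $|M(\{a\})|\sqrt{R_a}=B_*$. The first case of~\eqref{eq:alternative} thus fails in the last round, and $D(a,\hat T)\le16R_a+5r_0$. Since $r_0\le\lambda^2/V^2\le R_a$, this proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\label{sec:proof-approx}

We work on $\cE$, and let $\beta^*$ attain $\OPT$. Run Algorithm~\ref{alg} with $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, stopping at the first value that is at least $V$. If a run selects more than $s$ cuts, replace its output by $\hat T=\varnothing$ and $\hat\beta=0$. Return the output with the smallest residual.

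We claim that some run satisfies
\begin{equation}
\label{eq:goodrun}
\lambda\le2\max\{\OPT,\lambda_0\},\qquad\norm{m_{\hat\beta}-m_{\beta^*}}_n\le CB_*,\qquad\beta^*\in\cF(\hat T,B_*).
\end{equation}
If some value of $\lambda$ is at least $\OPT$, take the first one. It satisfies~\eqref{eq:noise} by the Cauchy-Schwarz inequality, and Proposition~\ref{prop:main} applies. Otherwise take the last value. Then $\lambda\ge\max\{V,\lambda_0\}$, so $B_*\ge2V\sqrt{1+r_0}$ and~\eqref{eq:goodrun} holds for any output. This proves~\eqref{eq:approx}.

For~\eqref{eq:bicriteria}, after each run we minimize the squared residual over $\cF(\hat T,B_*)$, to accuracy $B_*^2/N$. The fitted function is $m_\gamma+\E\xi$, where $J(\gamma)\subset\hat T$ and $\xi$ is a random multiple of some $\chi_b-\chi_{b'}$ with $\norm{\xi}_n\le B_*$. Following Maurey's sampling argument, replace $\E\xi$ by the mean of $N$ independent copies of $\xi$. This adds at most $2N$ cuts to $\hat T$ and increases the expected squared residual by at most $B_*^2/N$. The method of conditional expectations finds copies that do as well. Keeping the best result over all runs and using~\eqref{eq:goodrun} gives~\eqref{eq:bicriteria}.\hfill$\square$

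\subsection{Proof of Theorem~\ref{thm:glm}}
\label{sec:proof-glm}

Condition on the features, and fix a subspace of $\R^n$ of dimension at most $s+1$. By a union bound over a $1/2$-net of its unit sphere, the projection of $\zeta$ on it has Euclidean norm at most $C\sigma\sqrt{s+t}$ with probability at least $1-e^{-t}$. A union bound over at most $(d+1)^{s+1}$ supports shows that~\eqref{eq:noise} holds with probability at least $1-\delta/4$. Together with $\cE$ and Proposition~\ref{prop:main}, this gives (i) to (iii).

Under the condition of (iv), part (iii) forces $J^*\subset\hat T$, and part (i) gives equality. Let $t=\norm{m_{\hat\beta}-m_{\beta^*}}_n$, and let $\zeta^*$ be the projection of $\zeta$ on the span of the $\chi_a$, $a\in J^*\cup\{o\}$. From $R_n(\hat\beta)\le R_n(\beta^*)$ we get $Lt^2/2\le t\norm{\zeta^*}_n$. Since $\norm{\zeta^*}_n^2\le C\sigma^2(s+\log(1/\delta))/n$ with probability at least $1-\delta/4$, part (iv) follows.\hfill$\square$

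\subsection{Proof of Proposition~\ref{prop:hard}}

Given three-element sets $E_1,\dots,E_p\subset\{1,\dots,3s\}$, it is NP-complete to decide whether $s$ of them cover $\{1,\dots,3s\}$. Such a cover is a partition.

For (a), let $G_1,\dots,G_{3s}$ be independent standard Gaussian variables, and put $X_j=\sum_{i\in E_j}G_i$ and $Y=\sum_iG_i$. If the features used by a predictor leave some $i$ uncovered, the predictor is independent of $G_i$ and its mean squared error is at least $1$.

For (b), let $I$ be uniform on $\{0,\dots,3s\}$, and put $X_j=\mathbf 1_{I\in E_j}$ and $Y=\mathbf 1_{I\ne0}$. If some $i$ is uncovered, the predictor takes the same value at $I=i$ and at $I=0$, so its error is at least $1/(6s+2)$.

In both cases, the data follow the stated model whenever a cover exists. An algorithm as in the proposition, run with $\varepsilon=1/(6s+3)$, would then find a cover with probability at least $1/2$, and its answer can be checked. This would give $\mathrm{NP}=\mathrm{RP}$.\hfill$\square$

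\end{document}
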